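# How Much Is Gained by Mixing Rows and Columns? Generalized Separable NMF of Positive Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable nonnegative matrix factorization (NMF) reconstructs a nonnegative matrix from $r$ of its columns. Generalized separable NMF (GS-NMF), due to Pan and Gillis, uses $r$ columns and rows in total. It can be far more compact, but its exact decompositions contain a block of zeros. In this paper, we ask what mixing columns and rows can gain when the matrix is positive. Suppose that mixing achieves an entrywise relative error $\epsilon$. We prove that the error achievable with $r$ columns alone or $r$ rows alone is, in the worst case,
$$\sin\big(\min\{2\sqrt\epsilon\,\ln r,\ \pi/2\}\big),$$
up to an additive term $O(\sqrt\epsilon\ln(1/\epsilon))$ that is uniform in $r$ and in the dimensions. If $r$ is unrestricted but the entries are within a factor $\kappa$ of one another, the same formula holds with $\ln\ln\kappa$ in place of $\ln r$. We also show that the largest ratio between the two errors grows polynomially with $r$, and we give a consequence for the Frobenius norm.

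## 1 Introduction

Nonnegative matrix factorization (NMF) approximates $M\in\mathbb R_+^{m\times n}$ by a sum of $r$ nonnegative rank-one matrices. The problem is NP-hard [13], but it becomes tractable when $M$ is separable, that is, when $r$ columns of $M$ generate the others with nonnegative weights [2]. Pan and Gillis [10] proposed to select both columns and rows. A generalized separable (GS) decomposition is an identity
$$M=M(:,\mathcal K_1)P_1+P_2M(\mathcal K_2,:),$$
where $P_1,P_2\ge0$, and $P_1(:,\mathcal K_1)$ and $P_2(\mathcal K_2,:)$ are identity matrices.

Two of their observations motivate this paper. First, three columns and three rows can suffice for matrices that need arbitrarily many columns alone, or rows alone [10, Property 5]. Second, every GS decomposition has $M(\mathcal K_2,\mathcal K_1)=0$ [10, Property 1].

The model is nevertheless applied to dense data, with the identity constraints dropped and the weights fitted by least squares. On three of the four image data sets in [10], selecting rows only was better than mixing, or nearly as good. This raises a question: *can mixing help on a matrix that has no zeros, and by how much?*

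Throughout, inequalities and absolute values of matrices are entrywise.

**Definition 1.** A *GS approximation* of size $r$ of $M\in\mathbb R_+^{m\times n}$ is a matrix
$$\hat M=M(:,\mathcal K_1)P_1+P_2M(\mathcal K_2,:),\qquad |\mathcal K_1|+|\mathcal K_2|\le r,\quad P_1,P_2\ge0. \tag{1}$$
It is *one-sided* if $\mathcal K_1$ or $\mathcal K_2$ is empty. It has *relative error* at most $\epsilon$ if $|M-\hat M|\le\epsilon M$. For $M>0$, we write $\mathrm{gs}_r(M)$ for the smallest relative error of a GS approximation of size $r$, and $\mathrm{sep}_r(M)$ for that of a one-sided one.

Since the zero matrix is allowed, $\mathrm{gs}_r(M)\le\mathrm{sep}_r(M)\le1$. Our goal is to determine
$$\Phi(r,\epsilon)=\sup\{\mathrm{sep}_r(M)\ :\ M>0,\ \mathrm{gs}_r(M)\le\epsilon\},$$
where the dimensions of $M$ are arbitrary.

The relative error suits this question for two reasons. Like generalized separability, it is invariant under row and column scalings. It also distinguishes small entries from zeros, which an absolute error does not. Indeed, add $\delta$ to every entry of the example in [10, Property 5]. The result is positive and its GS error in the Frobenius norm is $O(\delta)$, while its one-sided error stays away from zero as $\delta\to0$.

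### 1.1 Related problems

Co-separable NMF [11] also selects columns and rows, but requires each selection to generate $M$ by itself. Joint selection with weights of arbitrary sign is studied in [3]. We know of no earlier quantitative comparison between GS-NMF and separable NMF on positive matrices.

After a normalization, the equation $M=MX+YM$ used in [10] says that $M$ is harmonic for a product of two Markov chains. Exact solutions are classical [9, 12]. In particular, bounded harmonic functions are harmonic in each variable separately; see [7] for a recent extension to asymptotically commuting chains. Our results give a sharp stability version of this principle for positive functions on finite chains.

The closest precedent for our logarithm is due to Khanin, Khmelev and Sobolevskii [8]. They consider a time-dependent potential that is bounded together with its gradient. For quadratic kinetic energy, they show that action minimizers can reach speeds of order $\ln T$ in time $T$, and no more. We borrow two of their ideas: controlling a running average by comparison with a straight trajectory, and accelerating along a logarithmic curve.

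Our use of relative entropy conditionally on a count is in the spirit of the proof of de Finetti's theorem in [6]. The resolvent estimate in Section 3.3 is an infinitesimal form of known entrywise perturbation bounds for M-matrices [1].

### 1.2 Outline and contribution of the paper

Let $S(x)=\sin(\min\{x,\pi/2\})$ for $x\ge0$. All constants implied by $O(\cdot)$ are absolute. Our main result is that, for all $r\ge2$ and $0<\epsilon\le1/3$,
$$\boxed{\ \Phi(r,\epsilon)=S\big(2\sqrt\epsilon\,\ln r\big)+O\big(\sqrt\epsilon\,\ln(1/\epsilon)\big).\ } \tag{2}$$
Thus mixing can be very accurate on a positive matrix for which every one-sided approximation is almost as bad as zero. The size at which this becomes possible is $r=\exp\big((\pi/4+o(1))/\sqrt\epsilon\big)$.

In Section 2, we derive three properties of GS approximations whose selected rows and columns cross in a positive block. In Section 3, we prove the upper bound in (2), as well as the bound $\Phi(r,\epsilon)=O(\epsilon r^4\ln r)$, which is better for very small $\epsilon$. Both are achieved by deleting one term of (1) and rescaling the other. In Section 4, we construct matrices attaining (2), whichever columns or rows the one-sided approximation selects. Section 5 collects the consequences.

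## 2 Properties of GS Approximations Without a Zero Block

As in [10], we write (1) as $\hat M=MX+YM$. Here $X\ge0$ vanishes outside the rows in $\mathcal K_1$, and $Y\ge0$ vanishes outside the columns in $\mathcal K_2$. Sections 2 and 3 use the following assumption.

**Assumption 1.** The sets $\mathcal K_1,\mathcal K_2$ have sizes $r_1,r_2\ge1$ with $r_1+r_2\le r$. Moreover, $M\geq 0$, $M(\mathcal K_2,\mathcal K_1)>0$, and $|M-\hat M|\le\epsilon M$ with $0<\epsilon\le1/3$.

Then $M$ and $\hat M$ have the same zeros. For $M(i,j)>0$, define the *column share* and its *spread* by
$$\lambda_{ij}=\frac{(MX)(i,j)}{\hat M(i,j)}\in[0,1],\qquad \eta=\lambda_{\max}-\lambda_{\min}.$$
Mixing can only help if the share varies from entry to entry.

**Property 1 (Dropping one term).** There are $\alpha\in[1,2]$ and $\tilde M\in\{\alpha MX,\alpha YM\}$ such that $|\tilde M-\hat M|\le\eta\hat M$. In particular, $\tilde M$ is one-sided and has relative error at most $\eta+2\epsilon$.

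*Proof.* If $\lambda_{\max}+\lambda_{\min}\ge1$, take $\alpha=2/(\lambda_{\max}+\lambda_{\min})$, so that $|\alpha\lambda_{ij}-1|\le\eta$. Otherwise, apply the same argument to the row shares $1-\lambda_{ij}$. The relative error is at most $\epsilon+(1+\epsilon)\eta\le\eta+2\epsilon$. ∎

Positivity enters through the next property, in which $\rho(\cdot)$ is the spectral radius. For comparison, a GS decomposition with $r_1,r_2\ge1$ has $\rho(X)+\rho(Y)=2$.

**Property 2 (Spectral radii).** We have $|\rho(X)+\rho(Y)-1|\le\epsilon$.

*Proof.* Take a nonnegative right Perron vector of $X(\mathcal K_1,\mathcal K_1)$ and a nonnegative left Perron vector of $Y(\mathcal K_2,\mathcal K_2)$. Pad them with zeros to get $x$ and $y$. Then $Xx=\rho(X)x$ and $y^TY=\rho(Y)y^T$, so
$$y^T\hat Mx=(\rho(X)+\rho(Y))\,y^TMx.$$
The claim follows because $y^TMx>0$. ∎

From now on, let $\rho_1=\rho(X)+2\epsilon$ and $\rho_2=\rho(Y)+2\epsilon$, so that
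$$1+3\epsilon\le\rho_1+\rho_2\le1+5\epsilon. \tag{3}$$

**Property 3 (Growth of powers).** For all $k,l\ge0$,
$$Y^lMX^k\le B\rho_1^k\rho_2^l\,M\qquad\text{with } B=(3/\epsilon)^r.$$
If the entries of $M$ are within a factor $\kappa$ of one another, this also holds with $B=\kappa^4$.

*Proof.* Write $\rho=\rho(X)$. The polynomial $z\det(zI-X(\mathcal K_1,\mathcal K_1))$ annihilates $X$, and its roots $z_0,\dots,z_{r_1}$ have modulus at most $\rho$. Newton's interpolation formula gives
$$X^k=\sum_{p=0}^{\min(k,r_1)}h_{k-p}(z_0,\dots,z_p)\prod_{i<p}(X-z_iI),$$
where $h_{k-p}$ is the sum of all $\binom kp$ monomials of degree $k-p$. Hence $|h_{k-p}|\le\binom kp\rho^{k-p}\le\epsilon^{-p}\rho_1^k$.

We also have $|X-z_iI|\le X+\rho I$ and $M(X+\rho I)\le(2+2\epsilon)M$. Therefore
$$MX^k\le\rho_1^k\sum_{p=0}^{r_1}\Big(\frac{2+2\epsilon}{\epsilon}\Big)^pM\le(3/\epsilon)^{r_1}\rho_1^kM.$$
Combining this with the analogous bound on $Y^lM$ proves the first claim.

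For the second, normalize the vector $y$ above to have sum one. By Property 2,
$$y^TMX\le(1+\epsilon-\rho(Y))\,y^TM\le\rho_1\,y^TM.$$
Every row of $M$ lies between $\kappa^{-1}y^TM$ and $\kappa\,y^TM$. Hence $MX^k\le\kappa^2\rho_1^kM$, and similarly $Y^lM\le\kappa^2\rho_2^lM$. ∎

## 3 Upper Bounds on the Gain

To bound the spread, we run a random walk on the entries of $M$ that uses either $X$ or $Y$ at each step. Left and right multiplications commute, so the sequence of choices is nearly exchangeable. The first choice has mean $\lambda_{ij}$, while the long-run frequency is almost independent of $(i,j)$. It remains to measure how fast the frequency can drift.

### 3.1 Nearly exchangeable sequences

For $p,a,u\in[0,1]$, let
$$D(p\|a)=p\ln\frac pa+(1-p)\ln\frac{1-p}{1-a},\qquad v(u)=\sqrt{u(1-u)}.$$
The function $D$ is jointly convex [5], and $v^2$ is 1-Lipschitz. For $0<a<1$, Taylor's formula gives
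$$D(p\|a)=\frac{(p-a)^2}{2v(w)^2}\quad\text{for some $w$ between $a$ and $p$.} \tag{4}$$
We set
$$\beta=\ln\frac{1+\epsilon}{1-\epsilon},\qquad c=\sqrt{2\beta},\qquad \phi(a)=\int_0^a\frac{du}{v(u)+4c}.$$
Note that $2\sqrt\epsilon\le c\le2\sqrt\epsilon\,(1+O(\epsilon))$.

**Lemma 1.** If $p,a,u\in[0,1]$ and $|u-a|\le|p-a|$, then
$$\phi'(u)\,|p-a|\le D(p\|a)/c+c/2.$$

*Proof.* Let $\Delta=|p-a|$ and $D=D(p\|a)$. We may assume $0<D<\infty$. In (4) we have $v(w)^2\le v(u)^2+2\Delta$, so $\Delta^2\le2Dv(u)^2+4D\Delta$. Consequently,
$$\Delta\le v(u)\sqrt{2D}+4D\le(v(u)+4c)(D/c+c/2).\qquad∎$$

**Lemma 2.** Let $\xi_1,\xi_2,\dots$ be $\{0,1\}$-valued random variables. Suppose that, for every $t$, any two values of $(\xi_1,\dots,\xi_t)$ with the same number of ones have probabilities within a factor $e^{\beta(t-1)}$. Let $Z_t=\xi_1+\dots+\xi_t$ and $a_t=\mathbb EZ_t/t$. Then
$$|\phi(a_t)-\phi(a_1)|\le c\,(1+\ln t).$$

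*Proof.* Given $Z_t$, each word has probability at most $e^{\beta(t-1)}/\binom t{Z_t}$. So the conditional law of the word has relative entropy at most $\beta(t-1)$ with respect to the uniform law on words with $Z_t$ ones.

Reveal the letters from last to first, and let $\pi_s=\mathbb P(\xi_s=1\mid Z_t,\xi_{s+1},\dots,\xi_t)$. Under the uniform law, the corresponding probability is $Z_s/s$. With $p_s=\mathbb E\xi_s$, joint convexity and the chain rule for relative entropy give
$$\sum_{s=2}^tD(p_s\|a_s)\le\sum_{s=2}^t\mathbb E\,D(\pi_s\|Z_s/s)\le\beta(t-1).$$
Put $g_s=D(p_s\|a_s)/c+c/2$. Since $\beta=c^2/2$, we have $\sum_{s=2}^t(g_s-c)\le0$ for every $t$.

Now $a_{s-1}-a_s=(a_s-p_s)/(s-1)$. By Lemma 1 and the mean value theorem,
$$|\phi(a_s)-\phi(a_{s-1})|\le\frac{g_s}{s-1}.$$
The weights $1/(s-1)$ decrease, so summation by parts yields
$$\sum_{s=2}^t\frac{g_s}{s-1}\le\sum_{s=2}^t\frac c{s-1}\le c\,(1+\ln t).\qquad∎$$

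### 3.2 The sine bound

**Theorem 1.** Under Assumption 1,
$$\eta\le S(2\sqrt\epsilon\ln r)+O(\sqrt\epsilon\ln(1/\epsilon)).$$
If the entries of $M$ are within a factor $\kappa\ge3$ of one another, then $\ln r$ may be replaced by $\ln\ln\kappa$.

*Proof.* Consider the Markov chain on the positive entries of $M$ that moves from $(i,j)$

- to $(i,j')$ with probability $M(i,j')X(j',j)/\hat M(i,j)$, recording the letter $1$;
- to $(i',j)$ with probability $Y(i,i')M(i',j)/\hat M(i,j)$, recording the letter $0$.

Fix the starting entry $(i,j)$, and let $\xi_1,\xi_2,\dots$ be the recorded letters. Then $a_1=\lambda_{ij}$.

In the probability of a path of length $t$, each of the $t-1$ intermediate entries contributes a factor $M/\hat M$. This factor lies between $(1+\epsilon)^{-1}$ and $(1-\epsilon)^{-1}$. Summing over the paths that record a given word $w$ with $k$ ones, we get
$$\mathbb P(w)=\gamma_w\,\frac{(Y^{t-k}MX^k)(i,j)}{\hat M(i,j)},\qquad(1+\epsilon)^{1-t}\le\gamma_w\le(1-\epsilon)^{1-t}. \tag{5}$$
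Paths through a zero of $M$ contribute nothing to $Y^{t-k}MX^k$, because $\hat M$ vanishes there too. By (5), Lemma 2 applies.

Next, let $\bar\lambda=\rho_1/(\rho_1+\rho_2)$. By (3), (5) and Property 3,
$$\mathbb P(w)\le Be^{7\epsilon t}\,\bar\lambda^k(1-\bar\lambda)^{t-k}.$$
So the law of the word has relative entropy at most $\ln B+7\epsilon t$ with respect to $t$ independent Bernoulli($\bar\lambda$) variables. By subadditivity of entropy and convexity, this relative entropy is at least $tD(a_t\|\bar\lambda)$.

Choose $t=\lceil(1+\ln B)/\epsilon\rceil$. Then $D(a_t\|\bar\lambda)\le8\epsilon\le2c^2$, and Lemma 1 gives $|\phi(a_t)-\phi(\bar\lambda)|\le3c$. Together with Lemma 2,
$$|\phi(\lambda_{ij})-\phi(\bar\lambda)|\le c\,(4+\ln t)\quad\text{whenever } M(i,j)>0. \tag{6}$$

We now pass to the angle $\theta(u)=\arcsin(2u-1)$, for which $\theta'=1/v\ge\phi'$. The substitution $u=\sin^2(\psi/2)$ gives
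$$\int_0^1(\theta'-\phi')\,du=\int_0^\pi\frac{4c\,d\psi}{\frac12\sin\psi+4c}\le8\pi c\ln\Big(1+\frac1{8c}\Big).$$
By (6), the angles $\theta_+=\theta(\lambda_{\max})$ and $\theta_-=\theta(\lambda_{\min})$ therefore satisfy
$$\tfrac12(\theta_+-\theta_-)\le c\ln t+O(\sqrt\epsilon\ln(1/\epsilon)).$$
Moreover,
$$\eta=\tfrac12(\sin\theta_+-\sin\theta_-)\le S\big(\tfrac12(\theta_+-\theta_-)\big).$$

The two values of $B$ give $\ln t\le\ln r+O(\ln(1/\epsilon))$ and $\ln t\le\ln\ln\kappa+O(\ln(1/\epsilon))$, respectively. The function $S$ is nondecreasing and 1-Lipschitz. By concavity, $S((1+\delta)x)\le S(x)+\delta$ for $\delta\ge0$, so replacing $c$ by $2\sqrt\epsilon$ costs $O(\epsilon)$. The theorem follows. ∎

### 3.3 A linear bound for small errors

For fixed $r$ and $\epsilon\to0$, the square root disappears. We need the following fact on rational functions.

**Lemma 3.** Let $f$ be a quotient of polynomials of degree at most $d$, with no pole in $[0,\infty)$ and $f(\infty)=0$. If $|sf'(s)|\le1$ for all $s>0$, then $|f(0)|=O(d\ln(2d))$.

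*Proof.* Assume $f\ne0$ and let $g(s)=sf'(s)$. We bound $\int_0^\infty|g(s)|\,ds/s$.

The function $g$ has at most $4d$ nonzero complex zeros and poles, counted with multiplicity. For each such point $z$, remove the interval $[|z|/(20d),\,20d|z|]$. These intervals contribute at most $8d\ln(20d)$, and at most $4d+1$ intervals remain.

Let $J$ be a remaining interval. On the annulus $|s|\in J$, each factor $s-z$ equals $s$ or $-z$ up to a relative error $1/(20d)$. Hence, for some $\gamma\ne0$ and some integer $k$,
$$g(s)=\gamma s^k(1+\delta(s)),\qquad|\delta(s)|\le\Big(1-\frac1{20d}\Big)^{-4d}-1\le\frac14.$$
The integral of $f'=g/s$ around a circle in this annulus vanishes, which rules out $k=0$. Since $|\gamma|s^k\le4/3$ on $J$, the interval $J$ contributes at most $\frac54\cdot\frac43<2$. ∎

We also use a consequence of the all minors matrix tree theorem [4]. If a square matrix has off-diagonal entries $-w_{uv}$ and row sums $w_{u0}$, then its determinant and the entries of its adjugate are polynomials in the $w$'s with nonnegative coefficients.

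**Theorem 2.** Under Assumption 1, $|\lambda_{ij}-\rho(X)|=O(\epsilon r^4\ln r)$ whenever $M(i,j)>0$. Hence $\eta=O(\epsilon r^4\ln r)$.

*Proof.* Restrict $M$, $X$ and $Y$ to the row indices $\mathcal K_2\cup\{i\}$ and column indices $\mathcal K_1\cup\{j\}$ of $M$. This preserves Assumption 1, the share $\lambda_{ij}$ and the spectral radii. Now $M$ has $d\le(r_1+1)(r_2+1)\le r^2$ entries.

View the commuting operators
$$\mathcal AF=\rho_1F-FX,\qquad\mathcal BF=\rho_2F-YF$$
as $d\times d$ matrices. Their off-diagonal entries are nonpositive. With $\mathbf 1$ the all-ones vector, both map the positive matrix
$$F_0=(\rho_2I-Y)^{-1}\mathbf 1\mathbf 1^T(\rho_1I-X)^{-1}$$
to a positive matrix. So after the diagonal similarity defined by the entries of $F_0$, both have positive row sums.

Fix $s\ge0$. By the matrix tree theorem, $z\mathcal A+\mathcal B+sI$ has an inverse whose entries are quotients of polynomials in $z$ with nonnegative coefficients and degree at most $d$. The logarithmic derivative at $z=1$ of such a polynomial, if it is nonzero, lies in $[0,d]$. Writing $R_s=(\mathcal A+\mathcal B+sI)^{-1}\ge0$, we obtain
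$$|\mathcal AR_s^2|=|R_s\mathcal AR_s|\le dR_s. \tag{7}$$
This inequality is unaffected by the diagonal similarity.

By (3), the matrix $E=(\mathcal A+\mathcal B)M$ satisfies $0\le E\le6\epsilon M$. In particular, $sR_sM=M-R_sE\le M$. Let $f(s)=(\mathcal AR_sE)(i,j)$. By (7),
$$|sf'(s)|\le ds\,(R_sE)(i,j)\le6d\epsilon\,M(i,j).$$
Since $f(0)=\rho_1M(i,j)-(MX)(i,j)$, Lemma 3 gives
$$|(MX)(i,j)-\rho_1M(i,j)|=O(\epsilon d^2\ln(2d))\,M(i,j).$$
Dividing by $\hat M(i,j)$ proves the claim. ∎

## 4 Positive Matrices Attaining the Sine Bound

Theorem 1 concerns a single way of producing a one-sided approximation. We now show that, in the worst case, selecting new indices and refitting all the weights does essentially no better.

**Theorem 3.** For every $r\ge2$ and $0<\epsilon\le1/3$, there is a positive matrix $M$, with entries within a factor $e^{8r}$ of one another, such that
$$\mathrm{gs}_r(M)\le\epsilon\qquad\text{and}\qquad\mathrm{sep}_r(M)\ge S(2\sqrt\epsilon\ln r)-O(\sqrt\epsilon\ln(1/\epsilon)).$$

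The proof occupies this section. We build a lattice path that turns as fast as Lemma 2 permits. From it we obtain a matrix with one column far from the cone of the others, and then a matrix with many such columns and rows.

### 4.1 A slowly turning path

Put
$$\ell=\ln(1/\epsilon),\qquad x=\min\{2\sqrt\epsilon\ln r,\pi/2\},\qquad\sigma=\sin x-20\sqrt\epsilon\,\ell.$$
We may assume that $\epsilon$ is below a suitable absolute constant and that $\sigma\ge\sqrt\epsilon$. Otherwise the all-ones matrix proves the theorem.

Let $\Theta=\arcsin\sigma$, $v_0=\frac12\cos\Theta$ and $\zeta=\sqrt\epsilon/v_0$. Since $4v_0^2\ge1-\sigma\ge20\sqrt\epsilon\,\ell$, we have
$$2\sqrt\epsilon\le\zeta\le\epsilon^{1/4}.$$
Define
$$\omega_0=2\sqrt\epsilon\,(1-3\zeta),\qquad L=\lceil e^{1+\Theta/\omega_0}\rceil,\qquad h=2\lceil\epsilon^{-3}\rceil,\qquad N=Lh.$$
Concavity of the sine gives $x-\Theta\ge10\sqrt\epsilon\,\ell/v_0$. Therefore
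$$\frac\Theta{\omega_0}\le\frac{\Theta(1+6\zeta)}{2\sqrt\epsilon}\le\frac\Theta{2\sqrt\epsilon}+\frac5{v_0}\le\ln r-\frac{5(\ell-1)}{v_0}\le\ln r-10(\ell-1).$$
For small $\epsilon$, it follows that
$$N\le\epsilon^2r,\qquad\ln N=O(\epsilon^{-1/2}), \tag{8}$$
where the second estimate uses $\Theta\le\pi/2$.

Let $\omega=\Theta/\sum_{j=2}^L j^{-1}$, so that $\omega\le\omega_0$. For $1\le k\le L$, set
$$\psi_k=\omega\sum_{j=k+1}^L\frac1j,\qquad\mu_k=\frac{1-\sin\psi_k}2,\qquad b_k=\lfloor kh\mu_k\rfloor,\qquad a_k=kh-b_k.$$
The path consists of the points $z_k=(a_k,b_k)$. Note that $\mu_1=(1-\sigma)/2$, that $\mu_k\le1/2$, and that $z_L=(N/2,N/2)$.

Consider the walk with steps $(1,0)$ and $(0,1)$, each of probability $1/2$. Let $G_k(z)$ be the probability that it visits $z_k$ when started at $z$. We also set $G_{L+1}\equiv1$, and write $0$ for the origin.

**Lemma 4.** We have $z_1\le\dots\le z_L$ and, for $1\le k\le L$,
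$$\frac{G_k(0)\,G_{k+1}(z_k)}{G_{k+1}(0)}\ge N^{-2}\exp\big(-(2\epsilon-8\epsilon^{3/2})h\big).$$

*Proof.* For $k=L$, the left side is $\binom N{N/2}2^{-N}\ge1/(N+1)$.

Let $k<L$. By the mean value theorem, $(k+1)(\mu_{k+1}-\mu_k)=\omega v$, where $v=v(u)\ge v_0$ for some $u\in[\mu_k,\mu_{k+1}]$. The numbers
$$u,\qquad p=\frac{b_k}{kh},\qquad p'=\frac{b_{k+1}-b_k}h$$
all lie in the interval $[\mu_k-1/h,\ \mu_k+\omega v+1/h]$. Since $2/h\le2\epsilon\le2\sqrt\epsilon\,\zeta v$, its length $\Delta$ satisfies
$$\Delta\le2\sqrt\epsilon\,(1-2\zeta)v\le2\zeta v^2.$$
As $v^2\le\min(u,1-u)$, the interval lies in $(0,1)$. Thus $0<p'<1$, which gives $z_k\le z_{k+1}$.

On this interval, $v(\cdot)^2\ge(1-2\zeta)v^2$. By (4),
$$D(p'\|p)\le2\epsilon(1-2\zeta)\le2\epsilon-8\epsilon^{3/2}.$$

The ratio to be bounded equals
$$\binom{kh}{b_k}\binom h{b_{k+1}-b_k}\Big/\binom{(k+1)h}{b_{k+1}}.$$
This is the probability that two independent variables with laws $\mathrm{Bin}(kh,p)$ and $\mathrm{Bin}(h,p)$ equal $pkh$ and $p'h$, given that their sum is $b_{k+1}$. It is at least the unconditional probability. We conclude with the standard bound
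$$\mathbb P(\mathrm{Bin}(t,p)=j)\ge\frac{e^{-tD(j/t\|p)}}{t+1}$$
from [5, Theorem 11.1.4]. ∎

### 4.2 One column far from the others

For $z=(a,b)\in\{0,\dots,N\}^2$, write $|z|=a+b$. Let $F_{L+1}(z)=(1+\epsilon)^{|z|}$. For $k=L,\dots,1$, define
$$F_k(z)=w_k(|z|)\,G_k(z)\quad\text{if }|z|\le kh,$$
and $F_k(z)=0$ otherwise, where
$$w_k(kh)=\epsilon F_{k+1}(z_k),\qquad\frac{w_k(s+1)}{w_k(s)}=\begin{cases}1+\epsilon,&0\le s\le(k-1)h,\\1-\epsilon,&(k-1)h<s<kh.\end{cases}$$
Thus $F_k$ starts at $z_k$ as a small fraction of $F_{k+1}$, and then uses the permitted error to overtake it on the way to the origin. Multiply all the $F_k$ by one constant so that $F_1(0)=1$, and let $F=\sum_{k=1}^{L+1}F_k$.

With $a^+=\min(a+1,N)$, put
$$(\mathcal PF)(a,b)=\tfrac12F(a^+,b)+\tfrac12F(a,b^+),\qquad\tau=\frac{1+\epsilon}{1-\epsilon}\cdot\frac{1-\sigma}{1+\sigma}.$$

**Lemma 5.** The matrix $F$ satisfies:

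1. $|\mathcal PF-F|\le\epsilon F$;
2. $1\le F(0)\le1+\epsilon$, and all entries of $F$ lie in $[e^{-N},e^N]$;
3. $F(0,b)\le\tau F(b,0)+2\epsilon(1+\epsilon)^b$ for $1\le b\le N$.

*Proof.* *Claim 1.* For $k\le L$ we have $\mathcal PG_k=G_k$ except at $z_k$. So $|\mathcal PF_k-F_k|\le\epsilon F_k$ except at $z_k$, and this holds everywhere for $F_{L+1}$.

At $z_k$, the terms with $l<k$ vanish, $\mathcal PF_k=0$, and $\mathcal PF_l=(1+\epsilon)F_l$ for $l>k$. Hence
$$(\mathcal PF-F)(z_k)=\epsilon\sum_{l>k+1}F_l(z_k)\in[0,\epsilon F(z_k)].$$

*Claim 2.* By the definitions, Lemma 4 and (8),
$$\frac{F_k(0)}{F_{k+1}(0)}=\epsilon\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^{h-1}\frac{G_k(0)G_{k+1}(z_k)}{G_{k+1}(0)}\ge\frac\epsilon{N^2}\,e^{8\epsilon^{3/2}h-2\epsilon}\ge\frac2\epsilon.$$
Therefore
$$\sum_{k\ge2}F_k(0)\le\epsilon. \tag{9}$$
Before normalization, $F\ge1$ everywhere, and $F\le(1+\epsilon)^{2N}$ when $a=N$ or $b=N$. Iterating $F\le(1-\epsilon)^{-1}\mathcal PF$ shows that any two entries are within a factor $e^{5\epsilon N}$. With (9), this proves the claim.

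*Claim 3.* For $k\le L$ and $0\le b\le b_k$,
$$\frac{G_k(0,b+1)}{G_k(0,b)}=\frac{2(b_k-b)}{kh-b}\le2\mu_k\le1,$$
and $G_k(0,b)=0$ for $b>b_k$. Using (9) and $2\mu_1=1-\sigma$, we get
$$F(0,b)\le\big((1-\sigma)^b+\epsilon\big)(1+\epsilon)^b. \tag{10}$$
If $b>\sigma h$, then $(1-\sigma)^b\le e^{-\sigma^2h}\le\epsilon$, and we are done.

Suppose $1\le b\le\sigma h$. Since $2a_1\ge(1+\sigma)h$, the ratio
$$\frac{G_1(a+1,0)}{G_1(a,0)}=\frac{2(a_1-a)}{h-a}$$
is at least $1+\sigma$ for $a=0$, and at least $1$ for $a\le\sigma h$. Hence $F(b,0)\ge(1+\sigma)(1-\epsilon)^b$. As $(1+\epsilon)(1-\sigma)\le1-\epsilon$, it follows that $(1-\sigma)^b(1+\epsilon)^b\le\tau F(b,0)$. Now use (10). ∎

Let $Q$ be the $(2N+3)\times(N+1)$ matrix obtained by stacking $F$, $F^T$ and the row $((1+\epsilon)^b)_{b=0}^N$. Let $X_0(b^+,b)=1/2$ for all $b$, with all other entries zero, and let $Y_0=\operatorname{diag}(X_0^T,X_0^T,1/2)$. By Lemma 5,
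$$|Q-QX_0-Y_0Q|\le\epsilon Q. \tag{11}$$
Row $0$ of $X_0$ is zero, so this approximation does not select column $0$.

**Property 4 (A distant column).** If a nonnegative combination of the columns $1,\dots,N$ of $Q$ approximates $Q(:,0)$ with relative error $\nu$, then $\nu\ge\sigma-10\epsilon$.

*Proof.* Claim 3 of Lemma 5 is a homogeneous linear inequality between three entries of each column $b\ge1$ of $Q$. It therefore holds for the combination. The corresponding entries of $Q(:,0)$ are $F(0)$, $F(0)$ and $1\le F(0)$. Hence
$$\frac{1-\nu}{1+\nu}\le\tau+2\epsilon\le\frac{1-\sigma}{1+\sigma}+5\epsilon.$$
The map $t\mapsto(1-t)/(1+t)$ is a decreasing involution of $(-1,\infty)$, and it is 2-Lipschitz on $[0,\infty)$. Applying it gives the claim. ∎

### 4.3 Many distant columns and rows

*Proof of Theorem 3.* Let $q=\lfloor r/(6N+6)\rfloor$. By (8), $q\ge1/\epsilon$ and $r<(q+1)(6N+6)=e^{O(\sqrt q)}$. So, for small $\epsilon$,
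$$\binom q{\lfloor q/2\rfloor}>r. \tag{12}$$

Start from the block diagonal matrix with $q$ copies of $Q$, and label its columns $(j,b)$ with $1\le j\le q$. Keep the $qN$ columns with $b\ge1$ and delete the others. For each set $T\subset\{1,\dots,q\}$ of size $\lfloor q/2\rfloor$, append the average of the deleted columns $(j,0)$ with $j\in T$. Call the resulting matrix $A$.

Averaging (11) gives
$$|A-AX_A-Y_AA|\le\epsilon A,$$
where $X_A\ge0$ uses only the kept columns and $Y_A=\operatorname{diag}(Y_0,\dots,Y_0)$. The columns of $X_A$ and the rows of $Y_A$ sum to $1/2$.

With $\Gamma=e^r$ and $\delta=\Gamma^{-6}$, define
$$M_0=\begin{pmatrix}A&0\\0&A^T\end{pmatrix},\qquad M=M_0+\delta\,\mathbf 1\mathbf 1^T.$$
The order of $M$ is at most $r+2^q\le\Gamma$, and the nonzero entries of $M_0$ lie in $[1/\Gamma,\Gamma]$. So the entries of $M$ are within a factor $e^{8r}$ of one another.

*The mixed error.* Take $X=\operatorname{diag}(X_A,Y_A^T)$ and $Y=\operatorname{diag}(Y_A,X_A^T)$. These select at most $2q(3N+3)\le r$ columns and rows. They reproduce $M_0$ with relative error at most $\epsilon$, and they reproduce $\mathbf 1\mathbf 1^T$ exactly. Hence $\mathrm{gs}_r(M)\le\epsilon$.

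*The one-sided error.* The matrices $M$ and $M^T$ agree up to permutations, so it suffices to consider selections of columns. By (12), any selection of $r$ columns misses some appended column $T$. Suppose that
$$|M\alpha-M(:,T)|\le\nu M(:,T),\qquad\alpha\ge0,\quad\alpha_T=0,\quad\nu\le1.$$

Then $M\alpha\le2M(:,T)$. Each column of $M_0$ has an entry at least $1/\Gamma$, so every weight is at most $4\Gamma^2$. If a column of $M_0$ is nonzero in a row where $M_0(:,T)$ vanishes, its weight is at most $2\delta\Gamma$. This applies to all columns other than $T$ and the columns $(j,b)$ with $j\in T$.

Fix $j\in T$ and restrict to the rows of the $j$th copy of $Q$. There, $M_0(:,T)$ equals $u=Q(:,0)/|T|$, whose entries are at least $1/\Gamma$. By the bounds on the weights, $M\alpha$ differs there from
$$\tilde u=\sum_{b\ge1}\alpha_{(j,b)}Q(:,b)$$
by at most $6\delta\Gamma^3$ in each entry. Consequently,
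$$|\tilde u-u|\le\nu u+(2\delta+6\delta\Gamma^3)\mathbf 1\le(\nu+8\Gamma^{-2})u\le(\nu+\epsilon)u.$$
Property 4 gives $\nu\ge\sigma-11\epsilon$, which proves the theorem. ∎

**Remark 1.** The proof rules out every selection of fewer than $\binom q{\lfloor q/2\rfloor}$ columns. If we build $Q$ with $\sqrt r$ in place of $r$ and keep $q=\lfloor r/(6N+6)\rfloor$, then $q\ge\sqrt r/\epsilon$. We still have $\mathrm{gs}_r(M)\le\epsilon$, while even $2^{\sqrt r}$ columns alone, or rows alone, leave an error of at least $S(\sqrt\epsilon\ln r)-O(\sqrt\epsilon\ln(1/\epsilon))$.

## 5 Consequences for GS-NMF

We first answer the question of the introduction.

**Corollary 1 (Worst-case gain).** Let $r\ge2$ and $0<\epsilon\le1/3$.

1. Formula (2) holds.
2. $\Phi(r,\epsilon)=O\big(\min\{\sqrt\epsilon,\ \epsilon r^4\}\ln r\big)$.
3. There is an absolute constant $\gamma>0$ such that, for large $r$, the supremum of $\mathrm{sep}_r(M)/\mathrm{gs}_r(M)$ over positive $M$ with $\mathrm{gs}_r(M)>0$ lies between $r^\gamma$ and $O(r^4\ln r)$.

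*Proof.* For $M>0$, a GS approximation with relative error at most $\epsilon$ is either one-sided or satisfies Assumption 1. So the first claim follows from Property 1 and Theorems 1 and 3.

For the second, use Theorem 2 if $\epsilon\le r^{-8}$. Otherwise $\ln(1/\epsilon)\le8\ln r$, and (2) applies.

The upper bound in the third claim follows from the second, since the ratio is at most $3$ when $\mathrm{gs}_r(M)>1/3$. For the lower bound, let $C$ be the constant in (2) and take $\epsilon=r^{-1/C}$. For large $r$, we get $\Phi(r,\epsilon)\ge\sqrt\epsilon=r^{1/(2C)}\epsilon$. ∎

For data with a bounded dynamic range, the number of selected indices does not matter.

**Corollary 2 (Dynamic range).** Let $\kappa\ge3$ and $0<\epsilon\le1/3$. Consider all $r$ and all positive $M$ with entries within a factor $\kappa$ of one another and $\mathrm{gs}_r(M)\le\epsilon$. The supremum of $\mathrm{sep}_r(M)$ over these pairs is
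$$S(2\sqrt\epsilon\,\ln\ln\kappa)+O(\sqrt\epsilon\ln(1/\epsilon)).$$

*Proof.* The upper bound follows from Theorem 1 and Property 1. The lower bound is trivial if $\ln\kappa<16$. Otherwise, apply Theorem 3 with $r=\lfloor(\ln\kappa)/8\rfloor$. ∎

Finally, relative accuracy is only needed on the selected columns and rows, which a GS decomposition reproduces exactly. This yields a statement in the norm used in [10].

**Corollary 3 (Frobenius norm).** Let $\hat M$ be a GS approximation of size $r\ge2$ of $M\ge0$, with $M(\mathcal K_2,\mathcal K_1)>0$. Suppose that $\hat M$ has relative error at most $\epsilon\in(0,1/3]$ on the selected columns and rows. Then a multiple $\tilde M$ of one of the two terms of (1) satisfies
$$\|M-\tilde M\|_F\le\|M-\hat M\|_F+O\big(\min\{\sqrt\epsilon,\ \epsilon r^4\}\ln r\big)\,\|\hat M\|_F.$$

*Proof.* We may assume that both index sets are nonempty. Replace the entries of $M$ outside the selected columns and rows by those of $\hat M$. Neither term of (1) changes, and Assumption 1 now holds. Property 1 gives $|\tilde M-\hat M|\le\eta\hat M$. Bound $\eta$ by Theorems 1 and 2, and use the triangle inequality. ∎

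## 6 Conclusion

We have determined the worst-case advantage of GS-NMF over separable NMF on positive matrices, up to an additive term $O(\sqrt\epsilon\ln(1/\epsilon))$. Without a zero where the selected rows and columns cross, mixing can at best square the relative error, up to a factor of order $\ln^2r$. A constant advantage at accuracy $\epsilon$ is possible. It requires a number of selected indices exponential in $1/\sqrt\epsilon$, and a doubly exponential dynamic range.

These results concern small errors, and they do not predict the differences measured in [10] at errors of ten percent or more. The exact exponent of $r$ in the third claim of Corollary 1 remains open. It would also be useful to know how the gain depends on the pattern of zeros when $M(\mathcal K_2,\mathcal K_1)$ is neither positive nor zero.
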